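# COVARIANCE ESTIMATION AS GAUSSIAN SEQUENCE ESTIMATION WHEN THE DIMENSION EXCEEDS THE SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract:** We compare a sample of size $n$ from $N(0,\Sigma)$ with the sequence model in which the entries of the $p\times p$ matrix $\Sigma$ are observed in independent Gaussian noise. When $p/n\to\infty$, neither experiment can simulate the other, even for sparse matrices and with any constant multiple of the data. We show that their estimators can nevertheless be exchanged. Every estimator in one experiment has a counterpart in the other whose quadratic risk is essentially no larger, at the price of a factor $1+\delta$ in the sample size. This holds in every dimension, throughout a spectral neighborhood of Frobenius radius of order $\sqrt n$. Minimax risks for arbitrary subclasses and functionals therefore transfer in both directions, as do detection boundaries and high-confidence rates under the matrix $\ell_1$ norm.

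**Key words and phrases:** Comparison of experiments, covariance matrix, Gaussian sequence model, $\ell_1$ norm, minimax risk, Schur function.

## 1. Introduction

Minimax theory for large covariance matrices has been built one parameter space and one loss at a time. Cai and Zhou (2012) found the rates under the matrix $\ell_1$ norm for sparse and bandable matrices. They stressed that the problem differs from Gaussian sequence estimation, in part because sample covariances are non-normal, heteroscedastic and dependent. In the discussion of that paper, Rigollet and Tsybakov observed that the rates still resemble those of the sequence model. We ask whether a general theorem lies behind this resemblance when $p\gg n$.

Let $\mathcal E_n$ be the experiment in which $\mathbf X_1,\dots,\mathbf X_n$ are i.i.d. $N(0,\Sigma)$. Let $\mathcal W_n$, for real $n>0$, be the experiment with observation
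$$Y=\Sigma+n^{-1/2}W,$$
where $W$ is symmetric with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it. We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the maximum absolute column sum, the spectral norm and the Frobenius norm.

The usual way to compare experiments is to simulate the data of one from the other. Wishart and Gaussian matrices are close in total variation only when $p^3=o(n)$; see Jiang and Li (2015), Bubeck et al. (2016) and Meyer (2026). Bresler and Harbuzova (2025) give reductions for sparse rank-one spikes in parts of the range $n\ge p$, and Golubev, Nussbaum and Zhou (2010) treat smooth Toeplitz matrices. We show in Section 2 that simulation is impossible for sparse matrices once $p/n\to\infty$. We therefore transform estimators rather than data.

Say that an experiment $\mathcal A$ **dominates** $\mathcal B$ over $\Theta$ with errors $(\eta,\beta)$ if the following holds. For every statistic $\varphi$ of $\mathcal B$ with values in the unit ball of a separable real Hilbert space, there is a statistic $\psi$ of $\mathcal A$ such that
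$$\mathbb E_\Sigma\|\psi-z\|^2\le(1+\eta)\,\mathbb E_\Sigma\|\varphi-z\|^2+\beta\qquad\text{for all }\Sigma\in\Theta,\ \|z\|\le1. \tag{1.1}$$
Since $z$ may be any function of $\Sigma$, this compares entire risk functions. By Jensen's inequality, allowing randomized statistics changes nothing.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $0<\delta\le1$, $n\ge10/\delta$ and $m\ge(1+\delta)n$, and let $p$ be arbitrary. Over*
$$\mathcal N=\big\{\Sigma:\ \|\Sigma-I\|_2\le c\delta^2,\ \ \|\Sigma-I\|_F\le c\delta^3\sqrt n\big\},$$
*$\mathcal E_m$ dominates $\mathcal W_n$ and $\mathcal W_m$ dominates $\mathcal E_n$, with errors*
$$\eta=C\delta^{-1}\exp(-c\delta^2n),\qquad\beta=0.$$

The dimension appears nowhere in these bounds. The set $\mathcal N$ is far larger than a contiguity neighborhood: Kullback–Leibler divergences within it reach order $n^2$. It contains all small perturbations of the identity of rank up to order $n$, in any dimension. A pilot estimator moves its center, and this extends the theorem to sparse matrices with $p$ up to nearly $n^2$.

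Section 2 proves that simulation fails. Section 3 constructs the map $\varphi\mapsto\psi$ and proves Theorem 1. Section 4 derives the minimax consequences, including those for the $\ell_1$ norm. Section 5 discusses related ideas and limitations, and Section 6 proves the technical lemmas.

## 2. Lower Bound for the Le Cam Deficiency

The deficiency $\operatorname{def}(\mathcal A,\mathcal B)\in[0,1]$ is the infimum, over Markov kernels applied to the data of $\mathcal A$, of the worst-case total variation distance to the law of the data of $\mathcal B$. Let $\Theta_n^*$ consist of the matrices with unit diagonal, at most one nonzero off-diagonal entry per column, and $\|\Sigma-I\|_F\le n^{-1/3}$.

**Theorem 2.** *If $p/n\to\infty$, then for every fixed integer $K\ge1$, both $\operatorname{def}(\mathcal E_{Kn},\mathcal W_n)$ and $\operatorname{def}(\mathcal W_{Kn},\mathcal E_n)$ over $\Theta_n^*$ tend to one.*

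**Proof.** Fix $h>0$ and put $k=\lfloor p/2\rfloor$. Draw a uniform permutation $\pi$ of $\{1,\dots,k\}$ and independent random signs $\epsilon_i$. Let the nonzero entries above the diagonal be $\sigma_{i,k+\pi(i)}=h\epsilon_i/\sqrt{nk}$. Then $\Sigma\in\Theta_n^*$ for large $n$.

From data of size $m\in\{n,Kn\}$, form the $k\times k$ array with entries $m^{-1/2}\sum_lX_{li}X_{l,k+j}$ in $\mathcal E_m$, or $m^{1/2}Y_{i,k+j}$ in $\mathcal W_m$. Call it *regular* if:

- the average of its squared entries is within $\epsilon_n^*$ of one;
- the average of its fourth powers is at most $\sqrt k$;
- its rank is at most $Kn$ (for $\mathcal E_m$), or its spectral norm is at most $3\sqrt k$ (for $\mathcal W_m$).

Under $\Sigma=I$ it is regular with probability tending to one, for a suitable $\epsilon_n^*\to0$. This follows from Markov's inequality and the standard bounds on singular values of Gaussian matrices, since $k/m\to\infty$.

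The likelihood ratio $\ell$ against $\Sigma=I$ has second moment at most $e^{Kh^2}+o(1)$. Hence events of vanishing probability under $I$ also have vanishing probability under $\Sigma$.

Take any sequence of kernels. Let $U$ and $V$ be the arrays of the input and the output, and put
$$\xi=k^{-1/2}\sum_i\epsilon_iU_{i\pi(i)},\qquad\xi'=k^{-1/2}\sum_i\epsilon_iV_{i\pi(i)},\qquad B=\{V\text{ regular},\ \xi'\ge h/2\}.$$
Under the target law, $\xi'$ has mean $h$ and variance at most 2. So $B$ has probability at least $1-8/h^2-o(1)$.

We now bound the probability of $B$ under the simulated law. If the input is drawn under $I$, then $(U,V)$ is independent of $(\pi,\epsilon)$, and
$$\log\ell=\sqrt K h\xi-Kh^2/2+o_P(1).$$
In $\mathcal E_{Kn}$ this is local asymptotic normality for $Knk$ bivariate normal pairs. When both arrays are regular, duality of the nuclear and spectral norms gives
$$k^{-2}|\langle U,V\rangle|\le C\sqrt{Kn/k}\to0.$$
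For any array $(a_{ij})$, the variance of $k^{-1}\sum_ia_{i\pi(i)}$ is at most $(k-1)^{-1}k^{-2}\sum a_{ij}^2$ (Hoeffding (1951)). Thus, with probability tending to one, either $V$ is irregular or the averages of $U_{ij}^2$, $V_{ij}^2$ and $U_{ij}V_{ij}$ along $\pi$ are within $o(1)$ of $1$, $1$ and $0$. Call the latter event $B'$. It does not involve the signs.

Changing measure and then averaging over the signs, with $\cosh x\le e^{x^2/2}$, bounds the simulated probability of $B$ by
$$o(1)+\mathbb E_I\Big[1_{B'}\,e^{1+\sqrt Kh\xi-Kh^2/2}\,e^{h(\xi'-h/2)/2}\Big]\le e^{1-h^2/8}+o(1).$$
The deficiency is therefore at least $1-8/h^2-e^{1-h^2/8}-o(1)$. Let $h\to\infty$. ∎

## 3. Transfer of Estimators

### 3.1. Polynomials and their unbiased estimators

It is convenient to allow Hermitian $\Sigma$. We use two models of size $\nu$.

- The *sample model* consists of $\nu$ i.i.d. circular complex normal vectors with covariance $\Sigma$.
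- The *noise model* is $Y=\Sigma+\nu^{-1/2}W$, where $W$ is Hermitian with density proportional to $\exp(-\operatorname{tr}W^2/2)$.

For real $\Sigma$, the first is $\mathcal E_{2\nu}$, and the second is $\mathcal W_{2\nu}$ together with an independent ancillary imaginary part.

Let $\mathcal P$ be the space of polynomials in the entries of a complex $p\times p$ matrix. Such a polynomial is determined by its values on Hermitian matrices. Give $\mathcal P$ the Fischer norm $|\cdot|$, for which the monomials $A^\alpha$ are orthogonal with $|A^\alpha|^2=\alpha!$.

For a partition $\lambda$, let $|\lambda|$ be its size and $h(\lambda)$ the product of its hook lengths. Let $s_\lambda(A)$ be the Schur function of the eigenvalues of $A$. We use the following classical facts; see Faraut and Korányi (1990) and Macdonald (1995, Chapter I).

**(F1)** There is an orthogonal decomposition $\mathcal P=\bigoplus_\lambda\mathcal P_\lambda$ over partitions with at most $p$ rows. The space $\mathcal P_\lambda$ is homogeneous of degree $|\lambda|$, is invariant under $A\mapsto GAG'$ for invertible $G,G'$, and has reproducing kernel $s_\lambda(AB^*)/h(\lambda)$.

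**(F2)** The translation $\tau_Af=f(A+\cdot)$ maps $\mathcal P_\mu$ into $\bigoplus_{\lambda\subseteq\mu}\mathcal P_\lambda$. This is Pieri's rule, since differentiation is adjoint to multiplication by a coordinate.

**(F3)** Define the weights
$$w_\lambda(\nu)=\nu^{|\lambda|}\ \ \text{(noise model)},\qquad w_\lambda(\nu)=\prod_{(i,j)\in\lambda}(\nu+j-i)\ \ \text{(sample model)}. \tag{3.1}$$
Then $\sum_\lambda w_\lambda(\nu)s_\lambda(A)/h(\lambda)$ equals $\exp(\nu\operatorname{tr}A)$ and $\det(I-A)^{-\nu}$, respectively.

In either model, for $f=\sum_\lambda f_\lambda$ put
$$\|f\|_\nu^2=\sum_\lambda|f_\lambda|^2/w_\lambda(\nu),$$
with $0/0=0$ and $x/0=\infty$ for $x>0$. Polynomials in several matrix variables carry the tensor product norms.

The *local form at $\Sigma$* of a polynomial $g$ is the polynomial $H\mapsto g(\Sigma+GHG)$. Here $G=I$ in the noise model and $G=\Sigma^{1/2}$ in the sample model.

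**Lemma 1.** *Let $\varphi$ be a polynomial statistic, $g(\Sigma)=\mathbb E_\Sigma\varphi$, and $f$ the local form of $g$ at $\Sigma$. Then $\|f\|_\nu^2\le\m\mathbb{E}_\Sigma|\varphi|^2$. Conversely, every polynomial $g$ with $\|g(I+\cdot)\|_\nu<\infty$ has a polynomial unbiased estimator, linear in $g$, for which equality holds at every $\Sigma$.*

**Lemma 2.** *In either model, for $0<t<1$,*
$$\|f(tA+(1-t)B)\|_{\nu\otimes\nu}\le\|f\|_\nu,\qquad\|F(A,-A)\|_{2\nu}\le\|F(A,B)\|_{\nu\otimes\nu}.$$

### 3.2. A truncation that is stable under recentering

The two weights in (3.1) agree closely, box by box, when $\lambda$ fits in an $L\times L$ square with $L\ll\nu$. Let $\Pi$ be the orthogonal projection onto the sum of these spaces $\mathcal P_\lambda$.

We must apply $\Pi$ at the known point $I$, whereas the risk is computed at the unknown $\Sigma$. The error is thus governed by
$$R_A=\mathrm{id}-\tau_A\Pi\tau_{-A}.$$
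Bounding the two translations separately would cost a factor exponential in $\nu\|A\|_F^2$, and this exponent can be of order $\nu^2$. The next lemma gives the cancellation that avoids this cost. Let $d(\lambda)$ be the number of diagonal boxes of $\lambda$.

**Lemma 3.** *If $f$ is homogeneous of degree $k$, then for each $H$ the polynomial $A\mapsto(R_Af)(H)$ belongs to $\bigoplus_{d(\lambda)\le k/L}\mathcal P_\lambda$.*

**Lemma 4.** *Let $0<u\le1/2$, and let $x$ be positive semidefinite with $\|x\|_2\le u/2$. In either model, for every integer $d\ge0$,*
$$\sum_{d(\lambda)\le d}w_\lambda(2\nu)\frac{s_\lambda(x)}{h(\lambda)}\le\exp\Big\{4d\Big(\frac{\operatorname{tr}x}{u}+2\nu u\Big)\Big\}.$$

**Proposition 1.** *Let $0<t\le1/4$, $L\ge t\nu$ and $\rho=(1-2t)^2$. Let $D$ be Hermitian with $\|D\|_2\le t^2/8$ and $\|D\|_F\le t^3\sqrt\nu/12$. In either model, every polynomial $f$ satisfies*
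$$\|(R_Df)(\rho\,\cdot)\|_\nu\le(2t)^{-1/2}e^{-tL}\|f\|_\nu.$$

**Proof.** Write $f=\sum_kf_k$ in homogeneous parts. For $k\le L$ we have $R_Df_k=0$, because $\Pi$ fixes all polynomials of degree at most $L$.

For $k>L$, perform four operations in turn:

1. Form $f_k(tB+(1-t)Z)$.
2. Apply $\mathrm{id}-\Pi$ in the variable $Z$.
3. Substitute $Z=\{tA+(1-2t)H\}/(1-t)$.
4. Set $B=-A$.

The second is an orthogonal projection, and the others are contractions by Lemma 2. Since $\Pi$ commutes with dilations, the result is
$$\Phi(A,H)=(R_{tA}f_k)\big((1-2t)H\big),\qquad\|\Phi\|_{2\nu\otimes\nu}\le\|f_k\|_\nu.$$
The polynomial $\Phi$ is jointly homogeneous of degree $k$. With $D'=D/\{t(1-2t)\}$, it follows that
$$(R_Df_k)(\rho H)=(1-2t)^k\,\Phi(D',H).$$
By Lemma 3, (F1) and the Cauchy–Schwarz inequality,
$$\|\Phi(D',\cdot)\|_\nu^2\le\|f_k\|_\nu^2\sum_{d(\lambda)\le k/L}w_\lambda(2\nu)\frac{s_\lambda(D'^2)}{h(\lambda)}.$$

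Apply Lemma 4 with $x=D'^2$ and $u=t^2/8$. We have $\|x\|_2\le t^2/16$ and $\operatorname{tr}x\le t^4\nu/36$, so $\operatorname{tr}x/u+2\nu u\le t^2\nu/2$. The sum is therefore at most $e^{2tk}$, and
$$\|(R_Df_k)(\rho\,\cdot)\|_\nu\le e^{-tk}\|f_k\|_\nu.$$
Sum over $k>L$, using the Cauchy–Schwarz inequality and $\sum_{k>L}e^{-2tk}\le e^{-2tL}/(2t)$. ∎

### 3.3. Proof of Theorem 1

Put
$$t=\delta/40,\qquad\nu=\lceil n/2\rceil,\qquad\nu'=\lfloor m/2\rfloor,\qquad L=\lceil t\nu\rceil.$$
Then $\nu'\ge(1+20t)\nu$. An experiment can simulate a smaller one of its own type. It thus suffices to pass from either complex model of size $\nu$ to the other of size $\nu'$. Denote their weights by $w_\lambda$ and $w'_\lambda$.

Every box $(i,j)$ of the $L\times L$ square has $|j-i|\le t\nu$. In both directions, therefore,
$$w'_\lambda\ge(1+18t)^{|\lambda|}w_\lambda>0\qquad\text{for }\lambda\text{ in the square}. \tag{3.2}$$

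First let $\varphi$ be a scalar polynomial statistic with mean function $g$. Define $\tilde g$ by
$$\tilde g(I+\cdot)=\Pi[g(I+\cdot)].$$
Let $T\varphi$ be the unbiased estimator of $\tilde g$ in the second model given by Lemma 1. The map $T$ is linear, does not depend on $\Sigma$, and fixes constants.

Fix $\Sigma\in\mathcal N$. Let $f$ and $\tilde f$ be the local forms of $g$ and $\tilde g$ in the first model, and put $D=G^{-1}(\Sigma-I)G^{-1}$. Since $\Pi$ commutes with $H\mapsto GHG$,
$$\tilde f=\tau_D\Pi\tau_{-D}f=f-R_Df.$$
By (F2), $\tilde f$ lies in the range of $\Pi$. If $c$ is small enough, $D$ satisfies the conditions of Proposition 1.

The local form of $\tilde g$ in the second model is $\tilde f(JHJ)$, with $J=\Sigma^{1/2}$ or $J=\Sigma^{-1/2}$. This substitution preserves each $\mathcal P_\lambda$ and multiplies Fischer norms on it by at most $\|J\|_2^{2|\lambda|}$. Moreover,
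$$\rho^2\|J\|_2^{-4}\ge1-9t\ge(1+18t)^{-1}.$$
Lemma 1, (3.2) and Proposition 1 now give
$$\big(\mathbb E_\Sigma|T\varphi|^2\big)^{1/2}\le\|\tilde f(\rho\,\cdot)\|_\nu\le(1+\eta_0)\|f\|_\nu\le(1+\eta_0)\big(\mathbb E_\Sigma|\varphi|^2\big)^{1/2}, \tag{3.3}$$
where $\eta_0=(2t)^{-1/2}e^{-t^2\nu}$.

The statistic $T\varphi$ depends on $\varphi$ only through finitely many Taylor coefficients of $g$ at $I$. These are continuous functionals on $L^2(\mathbb P_I)$, by (6.2) below, so $T$ is defined for every bounded statistic. Polynomials are dense in $L^2(\mathbb P_I+\mathbb P_\Sigma)$, because this measure has exponential moments. Hence (3.3) holds for bounded $\varphi$.

Finally, apply (3.3) to each coordinate of $\varphi-z$ and sum. Take the real part of $T\varphi$, and average out any ancillary noise. This proves (1.1) with $1+\eta=(1+\eta_0)^2$ and $\beta=0$. ∎

## 4. Minimax Consequences

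### 4.1. Structured classes

Let $\Theta_n$ be classes of $p(n)\times p(n)$ matrices with eigenvalues in a fixed interval $[a,b]$, where $a>0$. Call them *localizable at level $\beta_n$* if, for each fixed $\gamma>0$ and all large $n$, both $\mathcal E_{\lfloor\gamma n\rfloor}$ and $\mathcal W_{\gamma n}$ admit a symmetric estimator with
$$\sup_{\Sigma\in\Theta_n}\mathbb P_\Sigma\big(\|\hat\Sigma-\Sigma\|_2+n^{-1/2}\|\hat\Sigma-\Sigma\|_F>\gamma\big)\le\beta_n.$$
The Frobenius error is allowed to diverge.

**Theorem 3.** *Suppose $\Theta_n$ is localizable at level $\beta_n$, and fix $0<\delta<1$. For large $n$, $\mathcal E_n$ dominates $\mathcal W_{(1-\delta)n/b^2}$ and $\mathcal W_{(1+\delta)n/a^2}$ dominates $\mathcal E_n$ over $\Theta_n$, with errors $(o(1),4\beta_n)$.*

**Proof.** Split off an independent experiment of size $\gamma n$ from the dominating one. In $\mathcal W$ this is done by adding and subtracting multiples of an independent noise matrix. Compute the pilot estimator and clip its eigenvalues to $[a,b]$, which at most doubles its errors. Call the result $\Sigma_0$ and condition on it.

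Put $\Sigma'=\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}$. Samples with parameters $\Sigma$ and $\Sigma'$ determine each other. By applying the congruence and adding Gaussian noise of known covariance, we also have two exact simulations:

- $\mathcal W_m$ with parameter $\Sigma'$ simulates $\mathcal W_{m/b^2}$ with parameter $\Sigma$;
- $\mathcal W_{m/a^2}$ with parameter $\Sigma$ simulates $\mathcal W_m$ with parameter $\Sigma'$.

Choose $\gamma$ small in terms of $\delta,a,b$. When the pilot succeeds, Theorem 1 applies to $\Sigma'$ with $\delta/2$ in place of $\delta$. Project the resulting statistic onto the unit ball. The failure event then contributes at most $4\beta_n$. ∎

The estimators known from $\ell_1$ theory serve as pilots. Suppose $p\ge n$ and $\log p=o(n)$, and fix $A>0$. In either experiment, with probability at least $1-p^{-A}$, all entrywise errors are at most $\tau=C\sqrt{\log p/n}$. Here $C$ depends on $A$, $b$ and $\gamma$. On this event, hard thresholding at $2\tau$ has entrywise error at most $3\min(|\sigma_{ij}|,\tau)$.

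Consequently the following classes, restricted to spectrum in $[a,b]$, are localizable at level $p^{-A}$.

1. *Weak $\ell_q$ columns.* This is the class $\mathcal G_q$ of Cai and Zhou (2012), $0\le q<1$, in which the $k$th largest entry of each column satisfies $|\sigma_{[k]j}|^q\le c_{n,p}/k$. The $\ell_1$ error is $O(c_{n,p}\tau^{1-q})$, and so the squared Frobenius error is $O(pc_{n,p}\tau^{2-q})$. It suffices that
$$c_{n,p}(\log p/n)^{(1-q)/2}\to0,\qquad p\,c_{n,p}(\log p/n)^{1-q/2}=o(n).$$
For $s$ nonzero entries per column, the second condition is $ps\log p=o(n^2)$.

2. *Bandable matrices,* with $\sum_{i:|i-j|>k}|\sigma_{ij}|\le Mk^{-\alpha}$. Banding at $k$ has $\ell_1$ error at most $(2k+1)\tau+Mk^{-\alpha}$. It suffices that $p(\log p/n)^{\alpha/(\alpha+1)}=o(n)$.

3. *Globally sparse correlation matrices,* with $\sum_{i\ne j}|\sigma_{ij}|^q\le R$ and $0\le q\le 2$. It suffices that $R(\log p/n)^{1-q/2}\to0$. Here $p$ may be nearly exponential in $n$.

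### 4.2. Quadratic loss and testing

For a bounded Hilbert-valued function $\Psi$ on $\Theta_n$, let $\mathcal R(\mathcal A)=\inf_\psi\sup_{\Theta_n}\mathbb E_\Sigma\|\psi-\Psi(\Sigma)\|^2$.

**Corollary 1.** *Suppose $\sup_{\Theta_n}(\|\Sigma-I\|_2+n^{-1/2}\|\Sigma-I\|_F)\to0$, with $p(n)$ arbitrary. For every sequence of functions $\Psi$ and every fixed $\delta>0$,*
$$(1-o(1))\,\mathcal R(\mathcal W_{(1+\delta)n})\le\mathcal R(\mathcal E_n)\le(1+o(1))\,\mathcal R(\mathcal W_{n/(1+\delta)}).$$
*If $\Theta_n$ is star-shaped about $I$, the minimax risks for $\Sigma$ under squared Frobenius loss satisfy $\mathcal R(\mathcal E_n)=(1+o(1))\mathcal R(\mathcal W_n)$.*

**Proof.** Estimators can be projected onto a ball containing the range of $\Psi$, so Theorem 1 gives the first claim. For a star-shaped class, rescaling shows that $m\mathcal R(\mathcal W_m)$ is nondecreasing in $m$. Now let $\delta\to0$. ∎

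Sharp constants thus transfer, including those of nonsmooth problems. As an example, take any graph with $k\to\infty$ edges, $k=o(n^2)$, and maximum degree $o(\sqrt n)$. Let $\Theta_n$ consist of the correlation matrices supported on this graph with $|\sigma_{ij}|\le M/\sqrt n$ for $i\ne j$.

For $k$ unit-variance normal means bounded by a fixed $M$, Cai and Low (2011) showed that the minimax risk for their average absolute value is asymptotic to $\beta_*^2M^2(\log\log k/\log k)^2$, where $\beta_*$ is Bernstein's constant. By Corollary 1, the minimax risk for the average absolute correlation over the edges is
$$(1+o(1))\,\frac{\beta_*^2M^2}{n}\Big(\frac{\log\log k}{\log k}\Big)^2.$$

Next, for $\Theta_0,\Theta_1\subseteq\Theta$, let $e(\mathcal A)$ be the smallest attainable sum of the two worst-case testing errors.

**Corollary 2.** *If $\mathcal A$ dominates $\mathcal B$ over $\Theta$ with errors $(\eta,\beta)$, then*
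$$e(\mathcal A)\le4(1+\eta)e(\mathcal B)+8\beta,\qquad1-e(\mathcal A)\ge\tfrac18\{1-e(\mathcal B)\}^2-\tfrac12\eta-2\beta.$$

**Proof.** For the first bound, transfer a test by (1.1) with $z\in\{0,1\}$, and threshold the result at $1/2$.

For the second, let a test $\varphi$ have size $u$ and minimum power $u+\gamma$, with $\gamma\ge0$. The statistic $\frac12+\frac\gamma4(\varphi-u-\frac\gamma2)$ estimates the label $z$ with quadratic risk at most $\frac14-\frac{\gamma^2}{16}$. Transfer it, clip the result to $[0,1]$, and use $|x|\le x^2+\frac14$. ∎

When $\eta,\beta\to0$, consistent tests pass from $\mathcal B$ to $\mathcal A$, and asymptotic impossibility passes from $\mathcal A$ to $\mathcal B$. Both hypotheses may be composite.

### 4.3. The matrix $\ell_1$ norm

The $\ell_1$ loss is neither quadratic nor additive over entries. It still transfers.

**Theorem 4.** *Let $\mathcal A$ dominate $\mathcal B$ over $\Theta$ with errors $(\eta,\beta)$, where $\eta\le1$. Let $\Psi:\Theta\to\mathbb R^{p\times p}$ be bounded, and let $r,\gamma>0$. If $\mathcal B$ admits an estimator with*
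$$\sup_\Theta\mathbb P_\Sigma\big(\|\hat\Psi-\Psi(\Sigma)\|_1>r\big)\le\gamma,$$
*then $\mathcal A$ admits one with*
$$\sup_\Theta\mathbb P_\Sigma\big(\|\tilde\Psi-\Psi(\Sigma)\|_1>145r\big)\le744\,p\sqrt{\gamma+\beta}.$$

Take $\Psi(\Sigma)=\Sigma$ or $\Sigma^{-1}$, and any subclass of the three classes in Section 4.1. By Theorems 3 and 4, the same $\ell_1$ accuracies are attainable in both experiments with failure probability below every fixed power of $1/p$, up to constant factors in the accuracy and the sample size.

**Proof.** By a union bound it suffices to treat one column. Let $\mathcal V$ be a finite $r$-net of its possible values in the vector $\ell_1$ norm, and let $v=v(\Sigma)\in\mathcal V$ be within $r$ of the true column. The net point $\hat v$ nearest to the estimated column satisfies $\|\hat v-v\|_1\le4r$ with probability at least $1-\gamma$.

Put $\gamma'=\gamma+\beta$. We may assume $\gamma'\le1/2$, so that $\omega=\sqrt{8\log(1/\gamma')}\ge1$. Let $(Z_u)_{u\in\mathcal V}$ be a centered Gaussian process with
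$$\operatorname{Var}(Z_u-Z_{u'})=\|u-u'\|_1/(4r).$$
It is obtained by summing independent two-sided Brownian motions over the coordinates.

With an independent uniform shift $U$, put $\zeta_u=Z_u+U\bmod4\omega$ and $\chi(u)=1\{\zeta_u\ge2\omega\}$. Call $u$ *safe* if $\zeta_u$ is at distance at least $\omega/2$ from $\{0,2\omega,4\omega\}$. If $\|u-v\|_1\le4r$, then
$$\mathbb P\big(v\text{ safe},\ \chi(u)\ne\chi(v)\big)\le2e^{-\omega^2/8}=2\gamma'. \tag{4.1}$$

If $\|u-v\|_1>144r$, the variance of $Z_u-Z_v$ is at least 36. Its density modulo $4\omega$ is then everywhere at least $e^{-\omega^2/18}/(6\sqrt{2\pi})$. This is clear for variance 36, and further convolution cannot decrease the minimum. Since $\zeta_v$ is uniform and independent of $Z$,
$$\mathbb P\big(u,v\text{ safe},\ \chi(u)\ne\chi(v)\big)\ge\sqrt{\gamma'}/31. \tag{4.2}$$

For each of the finitely many maps $\chi:\mathcal V\to\{0,1\}$, let $\psi_\chi$ be the counterpart of $\chi(\hat v)$ in (1.1). Estimate the column by a minimizer over $\mathcal V$ of
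$$Q(u)=\mathbb E_{Z,U}\big[1\{u\text{ safe}\}\,(\psi_\chi-\chi(u))^2\big].$$
By (1.1) and (4.1), $\mathbb E_\Sigma Q(v)\le2(\gamma+2\gamma')+\beta\le6\gamma'$. By (4.2), $Q(u)+Q(v)\ge\sqrt{\gamma'}/62$ whenever $\|u-v\|_1>144r$. Such a $u$ can be a minimizer only if $Q(v)\ge\sqrt{\gamma'}/124$. Markov's inequality completes the proof. ∎

## 5. Discussions

Relation (1.1) is an approximate, pointwise version of the *less noisy* order of Körner and Marton (1977), whose $\chi^2$ characterization is due to Makur and Polyanskiy (2018). Theorems 1 and 2 show that for large covariance matrices this order can hold in both directions while both Le Cam deficiencies tend to one.

Several ingredients have earlier sources. Identity (6.1) below is the complex form of Lemma 2 of Cai and Zhou (2012), who used it for one lower bound. Expansions of this kind were used to compare low-degree likelihood ratios against a fixed null by Bandeira, Kunisky and Wein (2020) and Kunisky (2021). Our map $T$ is given by a signed kernel. Lou, Bresler and Pananjady (2024) turn signed kernels into Markov kernels, a step that Theorem 2 rules out here. The determinant in Lemma 3 is related to identities of Gessel (1990) and Borodin and Okounkov (2000). The random partitions in Theorem 4 adapt those of Datar et al. (2004). The main new step is Proposition 1, which makes one truncation accurate at all points of $\mathcal N$ at once.

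The Frobenius condition cannot simply be removed from Theorem 1. Fix $m$, $n$, $k>m$ and a small $a>0$. Let $\Sigma$ be block diagonal with blocks
$$\begin{pmatrix}I_k&aO\\aO^T&I_k\end{pmatrix},$$
where the matrices $O$ are independent Haar orthogonal matrices, all with determinant $1$ or all with determinant $-1$. Any $m$ vectors in $\mathbb R^k$ are fixed by a reflection, so the two priors give the same law in $\mathcal E_m$. In $\mathcal W_n$, the determinant of each observed off-diagonal block has mean $\pm a^k$ and bounded variance. Enough blocks therefore reveal the sign, and domination would contradict Corollary 2.

This example uses a very large dimension. We do not know whether the radius $\sqrt n$ can be enlarged when $\log p=o(n)$, and column-sparse classes with $p\gg n^2$ remain open. Our results assume Gaussian observations, do not cover spectral norm loss in general, and make no claim of computational efficiency.

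## 6. Proofs of Technical Lemmas

**Proof of Lemma 1.** For small Hermitian $H$, let $\ell_H=d\mathbb P_{I+H}/d\mathbb P_I$. In the noise and sample models, respectively,
$$\ell_H=\exp\{\operatorname{tr}HS-\tfrac\nu2\operatorname{tr}H^2\},\qquad\ell_H=\det(I+H)^{-\nu}\exp\big\{\operatorname{tr}[(I-(I+H)^{-1})S]\big\}.$$
Here $S=\nu(Y-I)$ in the first case, and $S$ is the sum of the outer products of the observations in the second. Both are analytic near $H=0$ with values in $L^2(\mathbb P_I)$. Gaussian integration gives
$$\mathbb E_I\ell_H\ell_{H'}=\exp(\nu\operatorname{tr}HH')\quad\text{or}\quad\det(I-HH')^{-\nu}. \tag{6.1}$$

Choose a Fischer-orthonormal basis of each $\mathcal P_\lambda$, and expand $\ell_H=\sum_ee(H)q_e$ over the basis elements. Comparing (6.1) with (F1) and (F3) shows that the $q_e$ are orthogonal, with $\mathbb E_I|q_e|^2=w_\lambda(\nu)$ for $e\in\mathcal P_\lambda$. Also
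$$g(I+H)=\sum_ee(H)\,\mathbb E_I[\varphi q_e]. \tag{6.2}$$
The inequality at $\Sigma=I$ is now Bessel's inequality.

The part of $\ell_H$ of degree $k$ in $H$ is $(\operatorname{tr}HS)^k/k!$ plus terms of lower degree in $S$. Hence the $q_e$, and likewise their conjugates, span the polynomials in $S$. Equality therefore holds when $\varphi$ is a polynomial in $S$.

A translation or linear transformation of the data moves any $\Sigma$ to $I$. It preserves polynomials in $S$ and replaces $g(I+\cdot)$ by the local form at $\Sigma$. This gives both statements at every $\Sigma$. Finally, if $g(I+\cdot)=\sum_eg_ee$ has finite norm, then $\sum_{e:\,g_e\ne0}g_e\bar q_e/w_\lambda(\nu)$ is a polynomial in $S$ with mean $g$. ∎

**Proof of Lemma 2.** Lemma 1 extends to two independent data sets with parameters $I+A$ and $I+B$, by using the products $q_eq_{e'}$.

These data sets simulate one with parameter $I+tA+(1-t)B$. In the sample model, use $\sqrt t\,\mathbf X_l+\sqrt{1-t}\,\mathbf X_l'$. In the noise model, use $tY+(1-t)Y'$ plus independent noise. Apply to the simulated data the unbiased estimator of $f(\Sigma-I)$, and average out the added noise. The result is unbiased for $f(tA+(1-t)B)$, and its second moment at $A=B=0$ is at most $\|f\|_\nu^2$. This proves the first inequality.

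The norm of $F$ is unchanged by $B\mapsto-B$, so for the second inequality we may consider $F(A,A)$. The unbiased estimator of $F(A,B)$ has second moment $\|F\|_{\nu\otimes\nu}^2$ at the origin. When $A=B$, the two data sets form the model of size $2\nu$, up to an independent ancillary variable. Apply Lemma 1 in that model. ∎

**Proof of Lemma 3.** Define coefficients $c_\mu$ by the identity of formal symmetric functions
$$e^{-s_{(1)}}\sum_{\lambda\subseteq(L^L)}\frac{s_\lambda}{h(\lambda)}=\sum_\mu c_\mu s_\mu.$$
We first show that
$$c_\mu\ne0\quad\Longrightarrow\quad|\mu|\ge L\,d(\mu). \tag{6.3}$$

Fix $\mu$ and an integer $r\ge L$ at least its number of rows. Put $y_i=\mu_i-i$ and $x_i=\lambda_i-i$ for $i\le r$, and interpret $1/j!$ as zero for $j<0$. Let
$$a(y,x)=\frac{(-1)^{y-x}}{(y-x)!}.$$
By the skew Jacobi–Trudi formula, the coefficient of $s_\mu$ in $e^{-s_{(1)}}s_\lambda$ is $\det[a(y_i,x_j)]_{i,j\le r}$. For $x\ge-r$, define
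$$b(x,j)=\begin{cases}1\{x<L\}/(x+j)!,&1\le j\le L,\\[2pt]1\{x=-j\},&L<j\le r.\end{cases}$$
The matrix $[b(x_i,j)]$ has a zero row if $\lambda_1>L$, and a zero column if $\lambda$ has more than $L$ rows. Otherwise its determinant is $\det[1/(\lambda_i-i+j)!]_{i,j\le L}=1/h(\lambda)$. The Cauchy–Binet formula therefore gives
$$c_\mu=\det[M(y_i,j)]_{i,j\le r},\qquad M(y,j)=\sum_{x\ge-r}a(y,x)b(x,j).$$
By the binomial theorem, $M(y,j)=1\{y=-j\}$ whenever $j\le L$ and $y<L$.

Call an integer in $[-r,-1]$ a *hole* if it is not among the $y_i$. Let $u$ be the number of $y_i\ge L$, let $v$ be the number of holes in $[-L,-1]$, and let $v'$ be the number of holes below $-L$. If $-j\in[-L,-1]$ is a hole, column $j$ of the determinant is supported on the $u$ rows with $y_i\ge L$. Thus $c_\mu\ne0$ forces $v\le u$.

In Frobenius coordinates, the nonnegative $y_i$ are the arm lengths of the diagonal boxes of $\mu$, and a hole $-j$ corresponds to a leg of length $j-1$. Hence $d(\mu)=v+v'$ and $|\mu|\ge L(u+v')$. This proves (6.3).

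Now apply $\tau_A\Pi\tau_{-A}$ to the formal series $H\mapsto e^{\operatorname{tr}HZ}$. By (F1) and (F3), the result is
$$e^{-\operatorname{tr}AZ}\sum_{\lambda\subseteq(L^L)}\frac{s_\lambda((A+H)Z)}{h(\lambda)}=e^{\operatorname{tr}HZ}\sum_\mu c_\mu s_\mu\big((A+H)Z\big).$$
Take the part of degree $k$ in $Z$. Only partitions with $|\mu|\le k$ contribute, and these have $d(\mu)\le k/L$ by (6.3). By (F2), the dependence on $A$ involves only $\lambda\subseteq\mu$. This proves the lemma for $f(H)=(\operatorname{tr}HZ)^k$, and these powers span the homogeneous polynomials of degree $k$. ∎

**Proof of Lemma 4.** We have $w_\lambda(2\nu)/h(\lambda)=s_\lambda(\theta)$, where $\theta$ is the specialization for which $\sum_js_{(j)}(\theta)z^j$ equals $e^{2\nu z}$ in the noise model and $(1-z)^{-2\nu}$ in the sample model. At both $x$ and $\theta$, all Schur functions are nonnegative and $s_{(1^j)}\le s_{(j)}$.

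A partition with $d(\lambda)\le d$ is determined by its first $d$ row lengths $a_i$ and by the $d$ column lengths $b_i$ of the part below row $d$. By Pieri's rule, at both specializations,
$$s_\lambda\le\prod_{i\le d}s_{(a_i)}s_{(1^{b_i})}\le\prod_{i\le d}s_{(a_i)}s_{(b_i)}.$$
The sum in the lemma is thus at most $\{\sum_js_{(j)}(x)s_{(j)}(\theta)\}^{2d}$. Finally,
$$\sum_js_{(j)}(x)s_{(j)}(\theta)\le\Big(\sum_js_{(j)}(x)u^{-j}\Big)\Big(\sum_js_{(j)}(\theta)u^j\Big)\le\frac{(1-u)^{-2\nu}}{\det(I-x/u)}\le\exp\Big(\frac{2\operatorname{tr}x}{u}+4\nu u\Big),$$
because $(1-y)^{-1}\le e^{2y}$ for $0\le y\le1/2$. ∎
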